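# A Short Proof of Existence and Upper Semicontinuity for Parametric Generalized Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence, compactness and upper semicontinuity theorems of Lin, Cheng and Lee (2012) for continuous, cone-convex vector equilibrium problems on compact convex sets. Beyond elementary topology, the proof uses only Brouwer's theorem, once. When the value of the operator is convex and the function is properly quasiconcave on it, a connectedness argument shows that a weak solution is strong. No minimax theorem is needed, and three of the original hypotheses can be deleted. The remaining assertion of the original theorem, that the set of strong solutions is connected, is false as stated. We give a counterexample and prove a corrected version for monotone problems with a constant cone.

## 1. Introduction and Preliminaries

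Three questions about the solution sets of vector equilibrium problems concern us here. The first is existence, treated in [1–4]. The second is semicontinuous dependence on parameters, treated in [1, 5, 6]. The third is connectedness, treated in [1, 7, 8].

Ansari et al. [2] obtain solutions from a fixed point theorem of Fan–Browder type. Lin [3] studies weak and strong solutions for a set-valued operator. In the related paper [4], strong solutions are obtained through Ferro's vector minimax theorem [9]. Lin et al. [1] add two parameters. Their Theorem 2.1 concerns weak solutions, and their main result, Theorem 3.1, builds on it to treat strong solutions. Both existence assertions are imported from [3], and the second carries three conditions (i)–(iii) on vector maxima and minima, recalled in Section 3.

We prove Theorem 2.1 and Theorem 3.1(a), (b) of [1] in full, without (i)–(iii) and without restrictions on dimension. The main simplification is the passage from weak to strong solutions, which becomes a one-paragraph induction. It uses no vector extrema, no scalarization, and no minimax, separation or fixed point theorem. All the compactness and semicontinuity assertions are read off from one closed set. Theorem 3.1(c) of [1] cannot be proved, because Example 3.2 refutes it. Our part (c) therefore has additional hypotheses.

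The techniques are classical. The fixed point construction in Section 2 is Browder's [10], and the treatment of the problem as an abstract relation follows the viewpoint of [6]; in that section we claim only economy. The induction in Section 3 is the connectedness method of minimax theory, as in Joó [11], Komiya [12] and Kindler [13]; see Horvath [14] for a synthesis. Our observation is that this method applies directly to the vector problem and makes (i)–(iii) unnecessary.

Let $X,Y,Z$ be real Hausdorff topological vector spaces and $\Delta_1,\Delta_2$ topological spaces. Let $K:\Delta_2\to2^X$ and $\mathcal K=\bigcup_\eta K(\eta)$, and let
$$T:\mathcal K\to2^Z,\qquad f:\Delta_1\times Z\times\mathcal K\times\mathcal K\to Y.$$
For $x\in\mathcal K$, let $C(x)\ne Y$ be a convex cone that contains $0$ and has nonempty interior. Put $N(x)=-\operatorname{int}C(x)$. Then
$$N(x)\text{ is convex},\qquad N(x)-C(x)\subset N(x).\tag{1.1}$$
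The sets of *weak* and *strong* solutions, called weak efficient and efficient in [1], are
$$\begin{aligned}
\Gamma_w(\xi,\eta)&=\{x\in K(\eta):\ \forall y\in K(\eta)\ \ \exists s\in T(x),\ f(\xi,s,x,y)\notin N(x)\},\\
\Gamma(\xi,\eta)&=\{x\in K(\eta):\ \exists s\in T(x)\ \ \forall y\in K(\eta),\ f(\xi,s,x,y)\notin N(x)\}.
\end{aligned}$$
In $\Gamma_w$ the point $s$ may depend on $y$, as it does in the proof of [1, Theorem 2.1]; see also Example 3.4.

A map $h$ from a convex set to $Y$ is *$C$-convex* if
$$h(\lambda u+(1-\lambda)v)\in\lambda h(u)+(1-\lambda)h(v)-C\qquad(0\le\lambda\le1).$$
It is *properly quasi $C$-convex* if, for each $w$ in any segment $[u,v]$, either $h(w)\in h(u)-C$ or $h(w)\in h(v)-C$. A set-valued map $\Phi$ is *upper semicontinuous* (usc) if $\{p:\Phi(p)\subset U\}$ is open for every open $U$. It is *lower semicontinuous* (lsc) if $\{p:\Phi(p)\cap U\neq\emptyset\}$ is open for every open $U$, and *continuous* if it is both.

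We need three standard facts (see [8, 15]), whose proofs we include.

**Lemma 1.1.** *Let $P,Q$ be topological spaces, let $\Phi:P\to2^Q$, and let $E\subset P\times Q$ be closed, with sections $E_p=\{q:(p,q)\in E\}$.*

1. *If $\Phi$ is usc with compact values, then so is $p\mapsto\Phi(p)\cap E_p$, and $\{p:\exists q\in\Phi(p),\ (p,q)\in E\}$ is closed.*
2. *If $\Phi$ is lsc, then $\{p:\forall q\in\Phi(p),\ (p,q)\in E\}$ is closed.*
3. *If $P$ is connected and $\Phi$ is usc with nonempty connected values, then $\Phi(P)=\bigcup_p\Phi(p)$ is connected.*

*Proof.* (1) The values are closed subsets of compact sets. Let $U$ be an open set containing $\Phi(p)\cap E_p$. The open set $E^c\cup(P\times U)$ contains $\{p\}\times\Phi(p)$. By compactness it contains an open box $V\times W\supset\{p\}\times\Phi(p)$. For $p'$ near $p$ we have $p'\in V$ and $\Phi(p')\subset W$, so $\Phi(p')\cap E_{p'}\subset U$. Taking $U=\emptyset$ gives the last assertion.

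(2) If $q\in\Phi(p)\setminus E_p$, some open box $V\times W$ around $(p,q)$ misses $E$. For $p'\in V$ near $p$, the set $\Phi(p')$ meets $W$, so $\Phi(p')\not\subset E_{p'}$.

(3) If $U_1,U_2$ partitioned $\Phi(P)$ into nonempty relatively open sets, then the sets $\{p:\Phi(p)\subset U_i\}$ would partition $P$ into nonempty open sets. □

## 2. Properties of $\Gamma_w(\xi,\eta)$

**Theorem 2.1.** *Let $K$ be continuous with nonempty compact convex values, and let $T$ be usc with nonempty compact values. Let $f$ be continuous, with $f(\xi,s,x,\cdot)$ being $C(x)$-convex on each $K(\eta)$ for all $\xi,s,x$. Assume that*

(a) *for all $\xi\in\Delta_1$ and $x\in\mathcal K$, some $s\in T(x)$ satisfies $f(\xi,s,x,x)\notin N(x)$;*

(b) *the map $x\mapsto Y\setminus N(x)$ has closed graph in $\mathcal K\times Y$.*

*Then*

1. *$\Gamma_w(\xi,\eta)\neq\emptyset$ for every $(\xi,\eta)$;*
2. *$\Gamma_w$ is usc with compact values.*

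*Proof.* The set
$$R=\{(\xi,s,x,y):f(\xi,s,x,y)\notin N(x)\}$$
is closed in the domain of $f$, by continuity and (b). Cone-convexity and (1.1) show that, for all $\xi,\eta,s,x$,
$$\{y\in K(\eta):(\xi,s,x,y)\notin R\}\quad\text{is convex}.\tag{2.1}$$
By Lemma 1.1(1), the set $R_w=\{(\xi,x,y):\exists s\in T(x),\ (\xi,s,x,y)\in R\}$ is closed.

(1) The set $\Gamma_w(\xi,\eta)$ is the intersection of the compact sets
$$F_y=\{x\in K(\eta):(\xi,x,y)\in R_w\},\qquad y\in K(\eta),\tag{2.2}$$
and $y\in F_y$ by (a). If it is empty, then $F_{y_1}\cap\dots\cap F_{y_n}=\emptyset$ for some $y_1,\dots,y_n$. The polytope $L=\operatorname{conv}\{y_1,\dots,y_n\}$ carries the Euclidean topology. On $L$, put
$$d_i(x)=\operatorname{dist}(x,F_{y_i}\cap L),\qquad h(x)=\frac{\sum_i d_i(x)y_i}{\sum_i d_i(x)}.$$
The denominator never vanishes. By Brouwer's theorem, every continuous self-map of a nonempty compact convex subset of Euclidean space has a fixed point, so $x=h(x)$ for some $x\in L$.

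Choose $s\in T(x)$ as in (a). If $d_i(x)>0$, then $x\notin F_{y_i}$, so $y_i$ belongs to the convex set (2.1). Hence so does $h(x)=x$, contrary to the choice of $s$.

(2) By Lemma 1.1(2), the set $E=\{(\xi,\eta,x):\forall y\in K(\eta),\ (\xi,x,y)\in R_w\}$ is closed. Since $\Gamma_w(\xi,\eta)=K(\eta)\cap E_{(\xi,\eta)}$, Lemma 1.1(1) applies. □

Any proof of Theorem 2.1 must use or reprove Brouwer's theorem. Indeed, given a continuous self-map $h$ of a nonempty compact convex set $D\subset\mathbb R^n$, take $K\equiv D$, $T(x)=\{x-h(x)\}$, $f=\langle s,y-x\rangle$ and $C=[0,\infty)$. Testing a weak solution $x$ with $y=h(x)$ gives $h(x)=x$.

## 3. Properties of $\Gamma(\xi,\eta)$

For given $(\xi,\eta)$, consider the following condition on a point $x\in K(\eta)$.

> **(Q)** The set $T(x)$ is convex, and $s\mapsto-f(\xi,s,x,y)$ is properly quasi $C(x)$-convex on $T(x)$ for every $y\in K(\eta)$.

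Theorem 3.1 of [1] assumes (Q), together with (i)–(iii), at a weak solution $\bar x$ for each $(\xi,\eta)$. Its parts (a) and (b) say that $\Gamma$ is usc with nonempty compact values. They are therefore contained in parts (a) and (b) below.

**Theorem 3.1.** *Assume the hypotheses of Theorem 2.1.*

(a) *Every $x\in\Gamma_w(\xi,\eta)$ that satisfies* (Q) *belongs to $\Gamma(\xi,\eta)$.*

(b) *The map $\Gamma$ is usc with compact values. The set $\Gamma(\xi,\eta)$ is nonempty whenever some point of $\Gamma_w(\xi,\eta)$ satisfies* (Q).

(c) *Fix $(\xi,\eta)$. Suppose that $C$ is constant on $K(\eta)$, that every point of $\Gamma_w(\xi,\eta)$ satisfies* (Q), *and that the problem is monotone in the sense that*
$$f(\xi,s,x,x)=0,\qquad f(\xi,s,x,y)+f(\xi,t,y,x)\in-C\tag{3.1}$$
*for all $x,y\in K(\eta)$, $s\in T(x)$ and $t\in T(y)$. Then $\Gamma(\xi,\eta)$ is connected.*

*Proof of* (a). We must find a common point of the compact sets
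$$A_y=\{s\in T(x):(\xi,s,x,y)\in R\},\qquad y\in K(\eta).$$
They are nonempty because $x$ is a weak solution. They are also convex. Indeed, for $s\in[s_1,s_2]\subset T(x)$, condition (Q) gives $f(\xi,s_i,x,y)\in f(\xi,s,x,y)-C(x)$ for some $i$, so $s\notin A_y$ implies $s_i\notin A_y$ by (1.1). Finally, (2.1) says that
$$A_y\subset A_u\cup A_v\qquad\text{for }y\in[u,v].\tag{3.2}$$

Suppose that any $n$ of these sets have a common point, as is true for $n=1$. Given $u,v,y_1,\dots,y_{n-1}\in K(\eta)$, put $S=T(x)\cap A_{y_1}\cap\dots\cap A_{y_{n-1}}$. The map $y\mapsto S\cap A_y$ has nonempty convex values, and it is usc by Lemma 1.1(1) with $\Phi\equiv S$. By (3.2), the image of $[u,v]$ under this map is
$$(S\cap A_u)\cup(S\cap A_v),$$
which is therefore connected, by Lemma 1.1(3). Two nonempty closed sets with connected union must meet. Hence any $n+1$ of the sets $A_y$ have a common point. By induction and compactness, all of them do. □

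*Proof of* (b). By Lemma 1.1(2), the set
$$R'=\{(\xi,\eta,x,s):\forall y\in K(\eta),\ (\xi,s,x,y)\in R\}$$
is closed. By Lemma 1.1(1), so is $E'=\{(\xi,\eta,x):\exists s\in T(x),\ (\xi,\eta,x,s)\in R'\}$. By the same statement, $\Gamma(\xi,\eta)=K(\eta)\cap E'_{(\xi,\eta)}$ is usc with compact values. Nonemptiness follows from (a). □

This completes the proof of the existence, compactness and semicontinuity assertions of [1]. The corrected connectedness statement uses the usual scalarization method [7, 8] and Minty's argument [16].

*Proof of* (c). Write $D=K(\eta)$ and suppress $\xi,\eta$. Let $G$ be the convex set of continuous linear functionals on $Y$ that are positive on $\operatorname{int}C$. These functionals are nonnegative on $C$. For $g\in G$, let $\Sigma(g)$ be the weak solution set of the scalar problem with function $gf=g\circ f$ and cone $[0,\infty)$. This problem satisfies the hypotheses of Theorem 2.1.

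We first show that
$$\Gamma=\bigcup_{g\in G}\Sigma(g).\tag{3.3}$$
Since $g<0$ on $N$, we have $\Sigma(g)\subset\Gamma_w$, and $\Gamma_w=\Gamma$ by (a). Conversely, let $x\in\Gamma$, with corresponding $s\in T(x)$. The set $B=f(s,x,D)+C$ is convex by $C$-convexity, and it misses the open convex set $N$ by (1.1). The Hahn–Banach separation theorem gives a continuous linear $g$ with $g(z)<g(b)$ for all $z\in N$ and $b\in B$. Because $N$ is open and invariant under positive scaling, $g<0$ on $N$ and $g\ge0$ on $B$. Thus $g\in G$ and $x\in\Sigma(g)$.

Next, each $\Sigma(g)$ is convex, because
$$\Sigma(g)=\{x\in D:gf(t,y,x)\le0\text{ for all }y\in D,\ t\in T(y)\}.$$
The inclusion $\subset$ follows from (3.1). For the converse, take $x$ in the right-hand side and $y\in D$. Let $z=(1-\lambda)x+\lambda y$ with $0<\lambda\le1$, and let $t\in T(z)$. Then
$$0=gf(t,z,z)\le(1-\lambda)\,gf(t,z,x)+\lambda\, gf(t,z,y)\le\lambda\, gf(t,z,y).$$
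So $z$ lies in the closed set $F_y$ defined by (2.2) for the scalar problem. Letting $\lambda\to0$ gives $x\in F_y$. As $y$ was arbitrary, $x\in\Sigma(g)$.

For $g_0,g_1\in G$, Theorem 2.1 with parameter $\lambda\in[0,1]$ shows that $\lambda\mapsto\Sigma((1-\lambda)g_0+\lambda g_1)$ is usc with nonempty values. Its image is connected by Lemma 1.1(3). By (3.3), any two points of $\Gamma$ lie in such a connected subset of $\Gamma$. □

We close with three examples, in which the data do not depend on the parameters. To recall the deleted hypotheses, fix a weak solution $\bar x$ and a point $\bar s\in T(\bar x)$. Let $M(s)$ be the set of weakly minimal points of $f(\xi,s,\bar x,K(\eta))$, and let $V$ be the set of maximal points of $\bigcup_{s\in T(\bar x)}M(s)$, both with respect to $C(\bar x)$. The conditions of [1] are as follows.

(i) $V\subset M(s)+C(\bar x)$ for every $s\in T(\bar x)$.

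(ii) A maximal point of $f(\xi,T(\bar x),\bar x,y)$ that is incomparable with $f(\xi,\bar s,\bar x,y)$ lies outside $N(\bar x)$.

(iii) If $V$ misses $N(\bar x)$, then some $M(s)$ with $s\in T(\bar x)$ misses $N(\bar x)$.

For connectedness, [1] adds only that $C$ is constant and that the sets $f(\xi,s,x,K(\eta))+C$ are convex.

*Example 3.2 (Theorem 3.1(c) of [1] is false).* Let all the spaces be $\mathbb R$, and take
$$K\equiv[-1,1],\qquad C\equiv[0,\infty),\qquad T(x)=\{-x\},\qquad f(\xi,s,x,y)=s(y-x).$$
The hypotheses of Theorem 2.1 hold, the cone is closed and pointed, and (Q) holds at every point. Since $T$ is single-valued, $V=M(\bar s)$ is a single point, which gives (i) and (iii). Condition (ii) is vacuous in $\mathbb R$. Each set $f(\xi,s,x,K(\eta))+C$ is a half-line. Thus all the hypotheses of [1] hold, but
$$\Gamma=\{x\in[-1,1]:x(x-y)\ge0\text{ for all }y\in[-1,1]\}=\{-1,0,1\}.$$
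The argument in [1] treats $\Gamma$ as the image of a connected set under a usc map. It does not check that the values of that map are connected, and here they are not.

In fact, any nonempty compact subset $H$ of a compact convex set $D\subset\mathbb R^n$ can occur as $\Gamma$. Choose $e\in H$, keep $C=[0,\infty)$, and take
$$K\equiv D,\qquad T(x)=\{\operatorname{dist}(x,H)(x-e)\},\qquad f=\langle s,y-x\rangle.$$
The hypotheses hold for the same reasons. Every point of $H$ is a solution, and every other point fails the test $y=e$.

*Example 3.3 (deleting (i)–(iii) strengthens the theorem).* Let $X=Z=\mathbb R$, $Y=\mathbb R^2$, $C\equiv\mathbb R^2_+$, $K\equiv[0,1]$, $T\equiv[0,1]$, and
$$f(\xi,s,x,y)=\bigl(y-x,\ s(1+y)-2x\bigr).$$
The hypotheses of Theorem 2.1 hold, and (Q) holds everywhere because $f$ is nondecreasing in $s$. So Theorem 3.1(a), (b) apply. Direct calculation gives $\Gamma=\Gamma_w=[0,1/2]$.

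After translation by $(\bar x,2\bar x)$, we have $M(0)=[0,1]\times\{0\}$, $M(s)=\{(0,s)\}$ for $s>0$, and $V=\{(1,0),(0,1)\}$. Since $(1,0)\notin M(1)+C$, condition (i) fails at every $\bar x$.

*Example 3.4 ((Q) cannot be omitted).* In the one-dimensional problem of Example 3.2, replace $T$ by $T(x)=\{x/|x|\}$ for $x\neq0$ and $T(0)=\{-1,1\}$. The hypotheses of Theorem 2.1 hold and $\Gamma_w=\{0\}$, but $\Gamma=\emptyset$. This also shows that $s$ must be allowed to depend on $y$ in Theorem 2.1.

By Example 3.2, connectedness requires some hypothesis beyond those of [1]. We leave open how far (3.1) can be weakened.
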